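# Finite-Sample Validity of Bayesian Value Function Estimates

Claude

*Autonomous unpublished manuscript*

We study the Dirichlet posterior of the value of a policy in a finite, discounted Markov decision process, and ask whether it can be trusted when the data come from a fixed unknown model. The answer depends on the prior weight $\kappa$ that each state-action pair places on the worst outcome. If $\kappa<2$, as with the usual uninformative prior, credible bounds can fail with probability tending to one. If $\kappa\ge2$, the posterior certainty equivalent yields a confidence bound with guaranteed coverage, and a credible bound of level $1-\delta$ based on $N$ observations fails with probability $O(\delta\log^2(1/\delta)\log N)$. These guarantees hold for every model and sample size. They do not involve the number of states, the discount factor, or the range of the rewards, and they extend to trajectory data with optional stopping.

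*Key words:* value function; Dirichlet posterior; confidence interval; bias

## 1. Introduction

A value function computed from an estimated Markov decision process (MDP) needs a statement of its accuracy. Mannor et al. (2007) gave two. One is classical and rests on second-order approximations of the bias and variance. The other places a Dirichlet prior on the transition probabilities. They observed that the two lead to nearly the same formulas. They also found that their intervals lose accuracy as the discount factor approaches one.

The Bayesian calculation needs no series expansion: one can draw models from the posterior and solve each of them. Its probabilities, however, refer to the prior. Agreement of second-order formulas does not tell a firm how often the resulting bounds will be wrong for the model it actually faces.

In this paper, we answer that question at every sample size. The posterior needs one modification. Each state-action pair receives two fictitious observations in which the process ends without reward. With this prior, an exact inequality links the posterior to the true value. No smaller number of fictitious observations, whole or fractional, suffices.

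### 1.1. Sources of Overconfidence

An uninformative posterior can be overconfident for two reasons. The first is *unseen outcomes*: a damaging transition that is missing from the sample receives no weight. This already occurs for a single proportion, where the Clopper–Pearson bound corrects it with one fictitious failure.

The second is *feedback*. When a state can be revisited, the value is nonlinear in that state's transition probabilities. Sampling error then creates a bias, and drawing from the posterior adds a second bias of similar size. Averaging over many states reduces the variance but not these biases. We show that a second fictitious observation pays for feedback to all orders, however the cycles of the MDP overlap.

### 1.2. Literature

Dirichlet posteriors are standard in Bayesian reinforcement learning (Strens 2000) and in percentile optimization (Delage and Mannor 2010). The uninformative version is the Bayesian bootstrap of Rubin (1981). Placing prior weight on an extreme outcome is the idea behind the imprecise Dirichlet model of Walley (1996).

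Two lines of work are closest to ours. The first concerns a single mean. Gaffke (2005) conjectured that the Bayesian bootstrap with one added zero gives a valid test. Vlassis and Thomas (2026) proved this, and Ming et al. (2026) study the resulting interval. That theorem gives the nominal level for posterior quantiles, which ours does not, but it concerns a linear statistic. The second line concerns posterior sampling for exploration (Agrawal and Jia 2017, Tiapkin et al. 2022). It establishes optimism one state at a time, using inflated posteriors, several draws per state, and logarithmically many fictitious observations. Those methods allow adaptive exploration, which we do not treat. They do not give coverage guarantees for the posterior of the value itself.

Non-Bayesian finite-sample bounds are also available. Khamaru et al. (2022) match the asymptotic variance up to constants and logarithmic factors. Kueffner et al. (2026) combine confidence sequences for individual transitions. Li et al. (2025) use a large deviations bound whose prefactor grows exponentially with the number of parameters. Bootstrap intervals are justified asymptotically and can undercover severely in small samples (Su et al. 2026). We know of no earlier finite-sample guarantee for the posterior of a value function that is free of the number of states and the horizon.

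### 1.3. Overview

Section 2 defines the posterior, and §3 shows that it fails when $\kappa<2$. The main results, Theorems 4.1 and 4.2, are in §4, together with their consequences for policy optimization. In §5, we replace independent observations by trajectories. Section 6 states what remains open. The longer proofs are in the appendices.

## 2. A Formal Description of the Problem

The MDP has finitely many states and actions and a discount factor $\alpha\in(0,1)$. Action $a$ at state $i$ produces a reward $r\ge0$ and a next state $j$, with unknown joint distribution $P_i^a$. For simplicity, rewards take finitely many values. These values and their number are arbitrary and need not be known.

Fix a stationary, possibly randomized, policy $\pi$ with value function $Y^\pi$, and a probability vector $\mu$ on the states. The quantity of interest is
$$v=\mu^\top Y^\pi .$$
This covers the value at one state and the average value function of Mannor et al. (2007).

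Until §5, we use their sampling model. For each pair $(i,a)$, we observe a fixed number $N_i^a$ of draws from $P_i^a$, and all draws are independent. We allow $N_i^a=0$. Let $N=\sum_{i,a}N_i^a\ge1$.

Suppose that a pair has observations $(r_l,j_l)$, $l=1,\dots,n$. Draw standard exponential variables $E_1,\dots,E_n$ and a gamma variable $G$ with shape $\kappa$ and unit scale, all independent. Give observation $l$ the probability
$$D_l=\frac{E_l}{G+E_1+\dots+E_n}. \tag{1}$$
With the remaining probability, the process stops and earns nothing further. If $n=0$, it always stops. This is the Dirichlet posterior for a prior with weight $\kappa$ on stopping and vanishing weight on every other outcome. The true model need not have a stopping outcome.

Do this independently for all pairs, and let $V$ be the $\mu$-weighted value of $\pi$ in the resulting model. We write $\mathbb P_{\rm post}$ and $\mathbb E_{\rm post}$ for probability and expectation over the weights, given the data. The symbols $\mathbb P$ and $\mathbb E$ refer to the data under the true model.

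For $\delta\in(0,1)$, let $L=\log(1/\delta)$. We consider two lower bounds on $v$. The first is the *credible bound*
$$V_\delta=\inf\{y:F(y)\ge\delta\},\qquad F(y)=\mathbb P_{\rm post}(V\le y).$$
The second is the posterior certainty equivalent at risk aversion $\lambda>0$, less a margin:
$$B_{\lambda,\delta}=-\frac1\lambda\log\mathbb E_{\rm post}[e^{-\lambda V}]-\frac L\lambda .$$

## 3. An Illustration

A firm has $m$ customer segments of equal size, each represented by one state. In each period, a customer either buys, yielding a reward of one and remaining in the segment, or leaves for an absorbing state with no reward. Both outcomes have probability $1/2$, so $v=1/(2-\alpha)<1$. The firm has $n$ observations from each segment.

Suppose that a segment's sample contains $J$ purchases. Its posterior value is distributed as
$$\frac{\Gamma_J}{(1-\alpha)\Gamma_J+\Gamma'_{n-J+\kappa}}, \tag{2}$$
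where the subscripts are the shapes of independent gamma variables. For $\kappa>1$, the posterior mean of (2) increases to $J/(n-J+\kappa-1)$ as $\alpha\uparrow1$. Averaging this limit over the data gives
$$\frac n2\,\mathbb E\left[\frac1{J'+\kappa-1}\right],\qquad J'\sim\text{Binomial}(n-1,1/2). \tag{3}$$
At $\kappa=2$, Expression (3) equals $1-2^{-n}$, barely below the limiting true value. There is no room for a weaker prior.

**Proposition 3.1.** *Let $0\le\kappa<2$. For every sufficiently large $n$, there are $\alpha<1$ and $c>0$ such that, in this example,*
$$\mathbb P(v<V_\delta)\ge1-e^{-cm}/\delta\qquad\text{for all } m \text{ and } \delta .$$

**Proof.** The variable (2) is stochastically decreasing in $\kappa$, so we may assume that $1<\kappa<2$. Because
$$\frac1{J'+\kappa-1}\ge\frac1{J'+1}+\frac{2-\kappa}{n^2},$$
Expression (3) is at least $1-2^{-n}+(2-\kappa)/(2n)$. This exceeds one for large $n$. By monotone convergence, the mean of (2) over both data and weights exceeds one for some $\alpha<1$.

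Under that joint distribution, $V$ is an average of $m$ independent, bounded copies of (2). Hoeffding's inequality gives $\mathbb E[F(v)]\le e^{-cm}$. Since $v\ge V_\delta$ if and only if $F(v)\ge\delta$, Markov's inequality completes the proof. □

## 4. Analysis

From now on, $\kappa\ge2$. We first prove an exact inequality for posterior expectations, then convert it into a statement about quantiles, and finally allow the policy to depend on the data.

### 4.1. An Exact Inequality for the Posterior

We begin with the dependence of $V$ on a single pair.

**Lemma 4.1.** *Fix the weights of all pairs except $(i,a)$. There are constants $c_0,c_1,\dots,c_n\ge0$ and $q_1,\dots,q_n\in(0,1]$ such that*
$$V=c_0+\frac{\sum_{l=1}^n c_lE_l}{G+\sum_{l=1}^n q_lE_l}.$$
*Deleting observation $l$ amounts to setting $E_l=0$.*

**Proof.** Let $Y$ be the value function of the drawn model. Splitting at the first visit to $i$ gives $Y_j=g_j+h_jY_i$, where $g_j\ge0$ and $h_j\in[0,1]$ do not depend on the weights at $i$. Substitute this into the Bellman equation at $i$, and put $p=\pi(a\mid i)$:
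$$Y_i=A+CY_i+p\sum_lD_l(r_l+\alpha g_{j_l}+\alpha h_{j_l}Y_i).$$
Here $A\ge0$ and $0\le C\le\alpha(1-p)$ collect the other actions. Let
$$y_0=\frac A{1-C},\qquad b_l=\frac{p\alpha h_{j_l}}{1-C}\in[0,1),\qquad s_l=\frac{p(r_l+\alpha g_{j_l})}{1-C}+b_ly_0 .$$
Then $Y_i-y_0=\sum_lD_l\,(s_l+b_l(Y_i-y_0))$. By Equation (1),
$$Y_i=y_0+\frac{\sum_ls_lE_l}{G+\sum_l(1-b_l)E_l}.$$
Finally, $V=\mu^\top g+(\mu^\top h)Y_i$. □

Let $\mathcal F$ be the class of functions $f(y)=\int_0^\infty e^{-\lambda y}\nu(d\lambda)$, where $\nu$ is a nonzero, nonnegative measure and $f$ is finite for $y>0$. It contains $e^{-\lambda y}$ and $y^{-k}$ for all $\lambda,k>0$. We use the convention $1/\infty=0$.

The next proposition is the central step. It is deterministic and holds for every data set. The proof is in Appendix A.

**Proposition 4.1.** *Let $f\in\mathcal F$ and $M=\mathbb E_{\rm post}[f(V)]$. For a pair with $n\ge1$ observations, let $M_l$ be the same expectation after its observation $l$ is deleted. Then,*
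$$\frac1n\sum_{l=1}^n\frac1{M_l}\le\frac1M .$$

We will use a standard property of the harmonic mean $H(X)=1/\mathbb E[1/X]$ of a positive random variable. By the Cauchy–Schwarz inequality, $H(X)$ is the infimum of $\mathbb E[X\phi^2]$ over $\phi\ge0$ with $\mathbb E[\phi]=1$. An infimum of linear functionals is superadditive, so
$$H\left(\int X_\lambda\,\nu(d\lambda)\right)\ge\int H(X_\lambda)\,\nu(d\lambda). \tag{4}$$

**Theorem 4.1.** *For every model, policy, discount factor, and choice of the counts $N_i^a$, and every $f\in\mathcal F$ with $f(v)<\infty$,*
$$\mathbb E\left[\frac{f(v)}{\mathbb E_{\rm post}[f(V)]}\right]\le1 .$$

**Proof.** First let $f(y)=e^{-\lambda y}$. Deleting an observation from a pair leaves a sample from the same model with one count reduced. By Proposition 4.1, $\mathbb E[1/M]$ is therefore nondecreasing in every count.

Let all counts tend to infinity. The drawn model converges in probability to the true model, and the value is continuous in the model. Hence $1/M\to e^{\lambda v}$ in probability. Since $1/M$ is uniformly bounded, its expectation has the same limit. Thus $H(M)\ge e^{-\lambda v}$ at the original counts. Inequality (4) extends this to all of $\mathcal F$. □

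**Corollary 4.1.** *For fixed $\lambda>0$ and $\delta\in(0,1)$,*
$$\mathbb P(v\le B_{\lambda,\delta})\le\delta\qquad\text{and}\qquad \mathbb E\big[\mathbb E_{\rm post}[V]\big]\le v .$$

**Proof.** Take $f(y)=e^{-\lambda y}$. The first claim is Markov's inequality. The second follows by expanding to first order as $\lambda\downarrow0$. □

Thus the certainty equivalent gives guaranteed coverage, and the bias of the posterior mean has a known sign. By §3, Theorem 4.1 is false for every $\kappa<2$.

### 4.2. Credible Bounds

Theorem 4.1 shows that the posterior's negative moments are unlikely to be too small. To draw a conclusion about quantiles, we must exclude the possibility that these moments come from a remote tail with negligible probability. The following proposition, proved in Appendix B, does so.

**Proposition 4.2.** *The function $\psi(x)=\log F(e^x)$ is finite and concave. If $F(e^x)\le1/2$, its right derivative $h$ at $x$ satisfies*
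$$\frac1{13\sqrt N}\le h\le N .$$

Define
$$\eta(\delta,N)=\left(4+\tfrac32\log N\right)\frac{\delta L^2}{1-\delta(1+L)} .$$

**Theorem 4.2.** *For every model, policy, discount factor, and choice of the counts, and every $\delta\le1/2$,*
$$\mathbb P(v<V_\delta)\le\mathbb P(F(v)\le\delta)\le\eta(\delta,N).$$

**Proof.** The first inequality follows from the definition of $V_\delta$. If $v=0$, then $V=0$ and $F(v)=1$ almost surely, so assume that $v>0$.

We use the method of mixtures (Robbins 1970). Let $h_0=1/(13\sqrt N)$, and define
$$Z_k=\frac1{\mathbb E_{\rm post}[(v/V)^k]},\qquad Z=\int_0^N\frac{Z_k}{\max(k,h_0)}\,dk. \tag{5}$$
Theorem 4.1 gives $\mathbb E[Z_k]\le1$. Therefore
$$\mathbb E[Z]\le1+\log(N/h_0)\le4+\tfrac32\log N .$$

Suppose that $F(v)\le\delta$, and let $h$ be the right derivative of $\psi$ at $\log v$. By concavity,
$$\mathbb P_{\rm post}\big(\log(v/V)\ge s\big)\le\delta e^{-hs}\qquad\text{for all real } s .$$
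So $\log(v/V)$ is stochastically dominated by $(E-L)/h$, where $E$ is standard exponential. It follows that
$$Z_k\ge(1-k/h)\,e^{Lk/h},\qquad 0<k<h .$$
Because $h_0\le h\le N$,
$$Z\ge\frac1h\int_0^hZ_k\,dk\ge\int_0^1(1-t)e^{Lt}\,dt=\frac{e^L-1-L}{L^2}.$$
Markov's inequality for $Z$ proves the theorem. □

Proposition 3.1 and Theorem 4.2 locate a sharp threshold. Below $\kappa=2$, even a value of $\delta$ that is exponentially small in the number of states can give vanishing coverage. At $\kappa=2$, the number of states disappears from the guarantee.

The constants in Theorem 4.2 are conservative. For the subsamples of about 657,000 observations in Mannor et al. (2007), $\delta=10^{-5}$ guarantees an error probability below 0.032. The theorem also covers finite simulation: the smallest of $s$ independent posterior draws exceeds $v$ with probability at most $\eta(\delta,N)+e^{-s\delta}$.

We next check that the fictitious observations cost little. Let $\hat v$ be the value in the empirical model, and let $d_i^a$ be the true expected discounted number of uses of $(i,a)$. The variance approximation in Corollary 4.1 of Mannor et al. (2007) is
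$$\sigma^2=\sum_{i,a}\frac{(d_i^a)^2}{N_i^a}\operatorname{var}_{P_i^a}(r+\alpha Y_j^\pi).$$
Let $z_\delta$ be the upper $\delta$-quantile of the standard normal distribution. The following is proved in Appendix C.

**Proposition 4.3.** (a) *Suppose that all counts are at least $n\ge1$ and all rewards are at most $r_{\max}$. Let $V^\circ$ be the draw with the same exponential weights and $\kappa=0$. Then $V\le V^\circ$ and*
$$\mathbb E_{\rm post}[V^\circ-V]\le\frac{\kappa\,r_{\max}}{(1-\alpha)^2(n+\kappa)} .$$

(b) *Fix the model and $\delta$, suppose that $\sigma>0$, and let the counts tend to infinity in fixed positive proportions. If $\lambda\sigma\to\sqrt{2L}$, then*
$$V_\delta=\hat v-z_\delta\sigma+o_{\mathbb P}(\sigma),\qquad B_{\lambda,\delta}=\hat v-\sqrt{2L}\,\sigma+o_{\mathbb P}(\sigma).$$

In large samples, the credible bound is therefore the classical one. The certainty-equivalent bound has the same standard error, with $\sqrt{2L}$ in place of $z_\delta$. The parameter $\lambda$ must be fixed in advance or chosen from a separate pilot sample. The credible bound needs no such choice.

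### 4.3. The Control Problem

A policy selected from the data tends to look better than it is, and it is generally suboptimal. The posterior gives bounds on both effects without a validation sample.

Suppose that a bound $r_{\max}$ on the rewards is known. The *optimistic posterior* uses the weights (1), but lets the remaining probability earn $r_{\max}$ in the current and every later period. Let $\bar V^*$ be the optimal value in a model drawn from it, and let $v^*$ be the true optimal value. We now show the policy as a superscript.

**Corollary 4.2.** *Fix $\lambda>0$, $\delta\le1/2$, and a finite set $\Pi$ of stationary policies.*

(a) *For any $\hat\pi\in\Pi$ selected from the data, $\mathbb P\big(v^{\hat\pi}\le B^{\hat\pi}_{\lambda,\delta/|\Pi|}\big)\le\delta$.*

(b) *Let $U=\lambda^{-1}\big(\log\mathbb E_{\rm post}[e^{\lambda\bar V^*}]+L\big)$. Then $\mathbb P(v^*\ge U)\le\delta$.*

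(c) *With probability at least $1-\eta(\delta,N)$, we have $\mathbb P_{\rm post}(\bar V^*\ge v^*)>\delta$.*

**Proof.** Part (a) is a union bound. For the other parts, fix a truly optimal stationary policy. Its value under the optimistic posterior equals $r_{\max}/(1-\alpha)$ minus its value under the posterior of §2 with rewards $r_{\max}-r$. Apply Corollary 4.1 and Theorem 4.2 to those rewards, and note that optimizing the drawn model can only increase its value. □

With probability at least $1-2\delta$, the suboptimality of $\hat\pi$ is thus at most $U-B^{\hat\pi}_{\lambda,\delta/|\Pi|}$. Only the lower bound pays for the search over policies.

## 5. Sampling Trajectories

Customer records usually consist of histories. The counts are then random and depend on the observed transitions. Proposition 4.1 is deterministic, so it remains available in this setting.

Suppose that we observe independent, identically distributed episodes generated by a stationary behavior policy. This policy may be unknown and may differ from $\pi$. After each transition, the episode ends with a probability that depends only on $(i,a,r,j)$, and episodes are finite almost surely. One example is censoring at a constant rate. Another is a single trajectory, cut at its returns to a recurrent initial state.

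We set aside one observation per visited state: the last transition out of that state in the first episode that contains such a transition. The remaining observations form the sample, and the posterior is recomputed after every episode.

**Theorem 5.1.** *Fix $\lambda>0$, $\delta\le1/2$, and $N\ge1$.*

(a) *The probability that $v\le B_{\lambda,\delta}$ after some episode is at most $\delta$.*

(b) *The probability that $F(v)\le\delta$ after some episode at which the sample has at most $N$ observations is at most $\eta(\delta,N)$.*

The proof is in Appendix D. No bound on mixing times or visit frequencies is needed, and the firm may decide when to stop by watching the posterior.

Some growth with $N$ is unavoidable in part (b). Even for a single Bernoulli mean, the law of the iterated logarithm implies that a credible bound of fixed level eventually fails.

## 6. Concluding Remarks

The agreement between Bayesian and classical value function estimates extends beyond their second-order formulas. With prior weight two on the worst outcome, posterior expectations satisfy an exact frequentist inequality for every MDP. Posterior quantiles are then valid up to logarithmic factors in the error probability. With any smaller weight, both conclusions fail.

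We have not proved that $\mathbb P(v<V_\delta)\le\delta$ for fixed counts. That statement would extend Gaffke's conjecture from means to value functions, and it remains open here. We also do not know whether the factor $\log N$ is needed for fixed counts. Finally, the argument of §5 does not cover behavior policies that change in response to the data, or general histories truncated at a fixed length.

## Appendix A

**Proof of Proposition 4.1.** We use two standard facts (Prékopa 1973, Bagnoli and Bergstrom 2005). Integrating a log-concave function over some of its variables gives a log-concave function. A log-concave density has a nondecreasing hazard rate. In particular, if $X\ge0$ has a log-concave density with right limit $u$ at zero, then
$$\Pr(X>t)\le e^{-ut},\qquad t\ge0. \tag{A1}$$

The proposition says that the harmonic mean of $M_1,\dots,M_n$ is at least $M$. By (4), this property is preserved when we integrate over $\lambda$ and over the weights of the other pairs. It is also preserved under multiplication by a constant. By Lemma 4.1, it therefore suffices to prove the following.

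**Lemma A.1.** *Let $c_l\ge0$, $q_l\in(0,1]$, and $T=G+\sum_lq_lE_l$. Let $M$ be the expectation of $\exp(-\sum_lc_lE_l/T)$, and let $M_l$ be the same expectation with $E_l$ set to zero. If $\kappa\ge2$, then $\sum_{l=1}^nM/M_l\le n$.*

**Proof.** All sums over $l$ run from 1 to $n$.

*Step 1: A change of variables.* Put $b_l=1-q_l$, $z_l=E_l/T$, and $z_0=1-\sum_lq_lz_l=G/T$. On the region $T>0$, $z_l\ge0$, $z_0>0$, define
$$\Phi(z,T)=T^{n+\kappa-2}z_0^{\kappa-1}\exp\Big(-T-\sum_l(c_l+b_lT)z_l\Big).$$
The map $(z_1,\dots,z_n,T)\mapsto(E,G)$ has Jacobian $T^n$. Applying this change of variables with $n$ and with $n-1$ observations gives
$$\Gamma(\kappa)M=\int T\,\Phi,\qquad \Gamma(\kappa)M_l=\int_{z_l=0}\Phi .$$
Let $\langle\cdot\rangle$ denote expectation under the density proportional to $\Phi$. Define
$$\tau=\langle T\rangle,\qquad w=\sum_lc_l\langle z_l\rangle,\qquad u_0=(\kappa-1)\langle1/z_0\rangle,$$
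and let $u_l$ be the marginal density of $z_l$ at zero. Then $M/M_l=\tau/u_l$.

We also need the conditional versions of these quantities. Let $u_0(T)=(\kappa-1)\langle1/z_0\mid T\rangle$, let $u_l(T)$ be the conditional density of $z_l$ at zero, and let $\bar z_0,\dots,\bar z_n$ be the conditional means given $T$. The function $\Phi$ vanishes at $z_0=0$. Integrating $\partial\Phi/\partial z_l$ and $\sum_l\partial(z_l\Phi)/\partial z_l$ over $z$ therefore gives
$$u_l(T)=c_l+b_lT+q_lu_0(T),\qquad n=\sum_l(c_l+b_lT)\bar z_l+u_0(T)-(\kappa-1). \tag{A2}$$
Integrating $\partial(T\Phi)/\partial T$ over all variables gives
$$n+\kappa-1=\tau+\sum_lb_l\langle Tz_l\rangle .$$
Comparing this with the average of (A2), we obtain
$$u_0=\tau-w,\qquad u_l=c_l+b_l\tau+q_lu_0=\tau+c_l-q_lw. \tag{A3}$$
Consequently $n-\sum_l\tau/u_l=\sum_l(c_l-q_lw)/u_l$, and the lemma is equivalent to
$$w\sum_l\frac{q_l}{u_l}\le\sum_l\frac{c_l}{u_l}. \tag{A4}$$

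*Step 2: A bound on $\sum_lq_l/u_l$.* For fixed $T$, the function $\Phi$ is log-concave in $z$. By (A1), $\bar z_l\le1/u_l(T)$. Thus the numbers $\epsilon_l=1-u_l(T)\bar z_l$ are nonnegative. From (A2) and $\sum_lq_l\bar z_l=1-\bar z_0$,
$$\sum_l\epsilon_l=u_0(T)\bar z_0-(\kappa-1).$$
Equation (A2) also gives $q_l/u_l(T)\le1/u_0(T)$. Hence
$$\sum_l\frac{q_l}{u_l(T)}=\sum_lq_l\bar z_l+\sum_l\frac{q_l\epsilon_l}{u_l(T)}\le1-\frac{\kappa-1}{u_0(T)} .$$
Average over $T$ and apply Jensen's inequality to each reciprocal. Since $\kappa\ge2$ and $u_0\le\tau$,
$$\sum_l\frac{q_l}{u_l}\le1-\frac{\kappa-1}{u_0}\le1-\frac1\tau. \tag{A5}$$
In particular, $\tau>1$.

*Step 3: A bound on $\langle z_l\rangle$.* Fix $l$. Let $X=b_l^{-1}\log(1+b_lz_l)$, with $X=z_l$ if $b_l=0$. Use as coordinates $X$, $\log T$, and $\log z_k$ for $k\in\{1,\dots,n\}\setminus\{l\}$. Up to a constant, the logarithm of their joint density is
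$$\begin{aligned}&b_lX+(n+\kappa-1)\log T+\sum_{k\ne l}\log z_k+(\kappa-1)\log z_0\\&\qquad-Te^{b_lX}-c_lz_l-\sum_{k\ne l}(c_kz_k+b_kTz_k).\end{aligned}$$
In these coordinates, $z_l$, $z_k$, $Tz_k$, and $Te^{b_lX}$ are convex, and $z_0$ is concave. The displayed expression is therefore concave on the convex region $X\ge0$, $z_0>0$. So $X$ has a log-concave density, and its right limit at zero is $u_l$.

By (A3), $b_l\le u_l/\tau<u_l$. Inequality (A1) now gives
$$\langle z_l\rangle=\int_0^\infty e^{b_lt}\Pr(X>t)\,dt\le\frac1{u_l-b_l}\le\frac1{u_l(1-1/\tau)}. \tag{A6}$$
Multiply by $c_l$ and sum to obtain $w(1-1/\tau)\le\sum_lc_l/u_l$. Together with (A5), this proves (A4). □

## Appendix B

**Proof of Proposition 4.2.** Expanding over paths expresses $V$ as a sum of monomials in the $N$ weights $D_l$. Each has a nonnegative coefficient and degree at least one. If $V$ is identically zero, then $\psi=0$ and there is nothing to prove. Otherwise $V>0$ almost surely. In either case $F(y)>0$ for all $y>0$, because the weights can all be arbitrarily small.

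*Concavity.* Put $\theta_l=\log D_l$. Each pair contributes to the density of $\theta$ a factor proportional to
$$\exp\Big(\sum_l\theta_l\Big)\Big(1-\sum_le^{\theta_l}\Big)_+^{\kappa-1},$$
which is log-concave. Moreover, $\log V$ is convex in $\theta$, because a sum of log-convex functions is log-convex. This is the argument of Kingman (1961) for nonnegative matrices. The set $\{(\theta,x):\log V\le x\}$ is therefore convex. Integrating its indicator against the density of $\theta$ shows, by Prékopa's theorem, that $\psi$ is concave.

*Upper bound on $h$.* Multiply all the weights $D_l$ by $t\in(0,1)$. This multiplies $V$ by at most $t$ and multiplies volume by $t^N$. It does not decrease their density, which is proportional to the product over pairs of $(1-\sum_lD_l)^{\kappa-1}$. Hence $F(ty)\ge t^NF(y)$, and $h\le N$.

*Lower bound on $h$.* By Lemma 4.1, $V$ depends on any one $E_l$ or $G$ as a ratio of affine functions with nonnegative coefficients. So $\log V$ is 1-Lipschitz in the logarithm of that variable. There are at most $2N$ relevant variables, and each logarithm has variance at most $\sum_{k\ge1}k^{-2}<5/3$.

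The Efron–Stein inequality bounds the variance of a function of independent variables by the sum of its expected variances in the individual coordinates. It gives
$$\operatorname{var}_{\rm post}(\log V)\le10N/3 .$$
If $F(e^x)\le1/2$, choose $x\le x_1<x_2$ with $F(e^{x_1})=1/2$ and $F(e^{x_2})=3/4$. Concavity gives $\log(3/2)\le h(x_2-x_1)$. Comparing two independent draws shows that the variance is at least $(x_2-x_1)^2/8$. Therefore
$$h\ge\frac{\log(3/2)}{\sqrt{80N/3}}\ge\frac1{13\sqrt N}.\qquad\square$$

## Appendix C

**Proof of Proposition 4.3.** (a) For each pair, the weights (1) equal $1-\epsilon_i^a$ times the weights for $\kappa=0$. Here $\epsilon_i^a$ has a Beta$(\kappa,N_i^a)$ distribution and is independent of the latter weights. Let $d^{\circ a}_i$ be the discounted occupancies in the model with $\kappa=0$. Subtracting the two Bellman equations gives
$$0\le V^\circ-V\le\frac{r_{\max}}{1-\alpha}\sum_{i,a}d^{\circ a}_i\epsilon_i^a .$$
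The occupancies sum to $1/(1-\alpha)$, and each $\epsilon_i^a$ has mean at most $\kappa/(n+\kappa)$.

(b) Combine the weights of identical outcomes. Along almost every data sequence, the empirical frequencies converge to the true probabilities. The central limit theorem for gamma variables and the delta method then show that the posterior of $(V-\hat v)/\sigma$ converges to the standard normal distribution. The variables $G$ contribute only at order $1/N$. This proves the claim about $V_\delta$.

The value is Lipschitz in the finitely many outcome probabilities. Each has a beta posterior whose mean is within $O(1/N)$ of the empirical frequency. A Beta$(s,t)$ variable is sub-Gaussian with variance proxy at most $1/(4(s+t+1))$ (Marchal and Arbel 2017). Since $\sigma$ has order $N^{-1/2}$, every exponential moment of $(V-\hat v)/\sigma$ remains bounded, and hence converges to its normal counterpart. Thus
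$$B_{\lambda,\delta}=\hat v-\lambda\sigma^2/2-L/\lambda+o_{\mathbb P}(\sigma),$$
which gives the result. □

## Appendix D

**Proof of Theorem 5.1.** We combine two known devices with Proposition 4.1. One is the description of walks by their last exits (van Aardenne-Ehrenfest and de Bruijn 1951, Zaman 1984). The other is the passage from a leave-one-out inequality to a reverse martingale (see Manole and Ramdas 2023).

Introduce an artificial state 0. An episode begins with a record leading from 0 to its initial state. Each transition is a record carrying the mark $(a,r,j)$. It leads to $j$ if the episode continues and to 0 if it ends. The distribution of a record depends only on the state it leaves.

Join the episodes in reverse order, as $\dots,C_3,C_2,C_1$, with each episode still running forward. Call the last record out of each state *reserved*. For the real states, these are exactly the observations set aside in §5.

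Let $\omega_t$ consist of the last $t$ records, and let its sample be its unreserved records out of real states. The sample after any number of episodes is of this form. Let $\mathcal G_t$ be generated by the multiset of records in $\omega_t$, the identity of its reserved records, and the ordered list of all preceding records. These $\sigma$-fields decrease in $t$. The state $i$ at which $\omega_t$ begins is $\mathcal G_t$-measurable.

**Lemma D.1.** *Given $\mathcal G_t$, the first record of $\omega_t$ is uniformly distributed over its unreserved records out of $i$, counted with multiplicity, provided that there are any.*

**Proof.** All walks from $i$ to 0 that are consistent with $\mathcal G_t$ have the same number of returns to 0 and the same product of record probabilities. They are therefore equally likely.

Each such walk determines an ordering of the unreserved records at every state. Conversely, choose any such orderings and put each reserved record last. Starting at $i$, always follow the first unused record. The counts of incoming and outgoing records force this walk to stop at 0. At that point, every state has equally many unused incoming and outgoing records, and state 0 has none.

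If another state had an unused outgoing record, its reserved record would be unused. The destination of that record would then also have an unused outgoing record. Following reserved records leads to 0, because they are the last exits of an actual walk. This is a contradiction. So every record is used, and the walks correspond one-to-one to the choices of orderings. □

Let $M^{(t)}=\mathbb E_{\rm post}[f(V)]$ for the sample of $\omega_t$. Passing from $t$ to $t-1$ either leaves the sample unchanged or deletes one observation. By Lemma D.1, conditionally on its state and action, that observation is uniform within its pair. Proposition 4.1 gives
$$\mathbb E\big[1/M^{(t-1)}\mid\mathcal G_t\big]\le1/M^{(t)}. \tag{D1}$$

Episodes have finite expected length, because the state space is finite. As $t\to\infty$, each pair is either never observed or observed infinitely often with frequencies converging to the truth. The posterior value thus converges to that of the true model with stopping at the unobserved pairs. This limit is at most $v$. As in the proof of Theorem 4.1, (D1), bounded convergence, and (4) give $\mathbb E[f(v)/M^{(t)}]\le1$ for every $t$.

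Read in decreasing order of $t$ from any finite starting index, $f(v)/M^{(t)}$ is therefore a nonnegative supermartingale with initial mean at most one. By Ville's inequality, it reaches a level $c$ with probability at most $1/c$. Letting the starting index tend to infinity and taking $f(y)=e^{-\lambda y}$ proves part (a).

For part (b), we may assume that $v>0$. The mixture $Z$ in (5) is also such a supermartingale, with initial mean at most $4+\frac32\log N$. The bounds of Proposition 4.2 hold whenever the sample has at most $N$ observations. Hence, as in the proof of Theorem 4.2, $F(v)\le\delta$ at any such time implies $Z\ge(e^L-1-L)/L^2$. Ville's inequality completes the proof. □
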